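\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\HH}{{\mathcal H}}
\newcommand{\Hy}{{\mathbf H}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\K}{{\mathsf K}}
\newcommand{\A}{{\mathfrak A}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\width}{\operatorname{wd}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\dead}{\mathsf{end}}
\newcommand{\el}{\mathsf{el}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Lower bounds for axiomatizing pure frame classes\\ in hybrid logic with $@$ restricted to nominals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

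\begin{abstract}
The hybrid logic $\HH(@,\forall)$ of Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a quantifies over worlds, but has satisfaction operators for nominals only. We show that the frame-completeness theorem stated for its pure extensions fails, and we prove lower bounds on its repair. A repair may add axiom schemes, and rule schemes that display no state variable, both with the usual syntactic side conditions. Already with one sort and one unary modality: (a) there is a pure binder-free axiom, with a decidable frame logic, for which every repair needs axiom schemes with unboundedly many satisfaction operators; and (b) for pure binder-free axioms, frame completeness is $\Pi^0_2$-complete and the existence of a finite repair is $\Sigma^0_3$-complete. The restriction on rules is sharp, since a rule with one occurrence of a state variable restores completeness.
\end{abstract}

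\section{Introduction}

Pure axioms, which contain no propositional variables, are a main attraction of hybrid logic. Adding them to a suitable base calculus gives a system that is complete for the frames they define. This holds for the basic language $\HH(@)$, for its extension with the binder $\downarrow$, and for the strong language with the full power of first-order logic \cite{mod,pureax}.

Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a \cite{LMS} introduced a many-sorted hybrid logic $\HH(@,\forall)$ for operational semantics and program verification. Looking for a weak system adequate to this task, they included the binder $\forall x$ and the operators $@_j$ for nominals $j$, and left out $@_x$ for state variables $x$. Part 2 of their Completeness Theorem \cite[Section 3]{LMS} asserts that pure extensions of this system are still frame complete. The system has recently been implemented in Lean and, after corrections to some side conditions, proved sound \cite{lean}.

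The completeness assertion turns out to be false. The reason is a known feature of the binder: it detects that a world is out of reach, but cannot inspect that world \cite{blsel}. Chen and Ro\c su \cite{CR} recently proved a related incompleteness theorem for global consequence in the language without $@$. A counterexample, however, might only show that an axiom was forgotten. We therefore ask how much of pure completeness can be recovered. May one keep the theorem by adding finitely many schemes, chosen separately for each frame class? Can one at least recognize the axioms for which nothing has to be added?

Both answers are negative, already for one sort, one unary modality, no constant nominals and a single pure axiom without binders. Call a rule scheme \emph{basic} if it displays no state variable. The familiar Name and Paste rules are basic. The \emph{width} of an axiom scheme is the number of different operators $@_j$ that it displays. Definition \ref{def:scheme} lists the side conditions that schemes may carry. We prove the following.
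\begin{itemize}
\item[1.] An explicit pure axiom defines a class of serial Euclidean frames whose logic is decidable, but cannot be axiomatized over the calculus of \cite{LMS} by axiom schemes of bounded width and basic rule schemes, even infinitely many (Theorem \ref{th:example}).
\item[2.] Completeness of the extension by a given pure axiom is $\Pi^0_2$-complete. Axiomatizability of its frame logic by finitely many additional axiom schemes and basic rule schemes is $\Sigma^0_3$-complete. When such an axiomatization exists, the width it needs has no computable bound (Theorem \ref{th:arith}).
\end{itemize}
The restriction to basic rules cannot be dropped (Remark \ref{rem:sharp}).

The proofs rest on an exact description of what pure extensions derive: the calculus cannot exclude one extra value for the state variables, a value that no nominal can name. For the lower bound we turn this value into a real world, by splitting a world that the scheme under consideration does not visit.

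Section \ref{sec:prel} fixes the calculus and Section \ref{sec:sem} describes its pure extensions. Section \ref{sec:lower} contains the lower bound and the example. Section \ref{sec:code} treats the decision problems, and Section \ref{sec:final} compares the results with earlier work.

\section{Preliminaries: the system $\HH(@,\forall)$}\label{sec:prel}

We work in the signature with one sort, one unary operator $\Diamond$ and no constant nominals. There are countably infinite sets of propositional variables $p$, nominals $i,j,k,l,s$ and state variables $x,y$. Formulas are given by
\[
\phi::= p\mid j\mid x\mid\neg\phi\mid\phi\vee\phi\mid\Diamond\phi\mid @_j\phi\mid\forall x\,\phi .
\]
The other connectives, $\Box$ and $\exists$ are the usual abbreviations. We write $\top$ for $j\vee\neg j$ and $\bot$ for its negation, with $j$ fresh whenever this matters. A formula is \emph{pure} if it has no propositional variables, a \emph{sentence} if it has no free state variables, and \emph{basic} if it has no state variables at all.

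A \emph{frame} is a pair $\F=(W,R)$ with $W\neq\emptyset$ and $R\subseteq W\times W$. We write $R[w]$ for the set of successors of $w$, and say that $w$ \emph{sees} them. A \emph{source} is a world without predecessors, and a \emph{dead end} is a world without successors. A \emph{valuation} $V$ maps propositional variables to subsets of $W$ and nominals to worlds. An \emph{assignment} $g$ maps state variables to worlds. The relation $\F,V,g,w\models\phi$ has the usual modal clauses. In addition, $j$ is true exactly at $V(j)$, $x$ is true exactly at $g(x)$, $@_j\phi$ says that $\phi$ is true at $V(j)$, and $\forall x$ ranges over all worlds without moving the point of evaluation.

A formula is \emph{valid} on $\F$ if it is true for all $V,g,w$. For a class $\K$ of frames, $\Log(\K)$ is the set of formulas valid on all its members. A \emph{$\lambda$-frame} is a frame on which $\lambda$ is valid, and $\Log(\lambda)$ is the logic of the class of $\lambda$-frames.

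\begin{figure}[ht]
\centering
{\small
{\bf The system $\Hy$}
\begin{itemize}
\item Propositional tautologies and the following axiom schemes:

$\begin{array}{rl}
(K)&\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)\\
(Dual)&\Diamond\phi\leftrightarrow\neg\Box\neg\phi\\
(K@)&@_j(\phi\to\psi)\to(@_j\phi\to @_j\psi)\\
(SelfDual)&@_j\phi\leftrightarrow\neg @_j\neg\phi\\
(Agree)&@_k@_j\phi\leftrightarrow @_j\phi\\
(Intro)&j\to(\phi\leftrightarrow @_j\phi)\\
(Back)&\Diamond @_j\phi\to @_j\phi\\
(Ref)&@_jj\\
(Q1)&\forall x(\phi\to\psi)\to(\phi\to\forall x\,\psi),\mbox{ $x$ not free in $\phi$}\\
(Q2)&\forall x\,\phi\to\phi[y/x],\mbox{ $y$ substitutable for $x$ in $\phi$}\\
(Name)&\exists x\,x\\
(Barcan)&\forall x\,\Box\phi\to\Box\forall x\,\phi\\
(Barcan@)&\forall x\,@_j\phi\to @_j\forall x\,\phi\\
(Nom\,x)&@_kx\wedge @_jx\to @_kj
\end{array}$

\item Rules:

\begin{tabular}{rl}
$(MP)$&from $\phi$ and $\phi\to\psi$ infer $\psi$\\
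$(UG)$, $(Gen@)$, $(Gen)$&from $\phi$ infer $\Box\phi$, $@_j\phi$, $\forall x\,\phi$, respectively\\
$(Name@)$&from $@_j\phi$ infer $\phi$, if $j$ is not in $\phi$\\
$(Paste)$&from $@_j\Diamond k\wedge @_k\phi\to\psi$ infer $@_j\Diamond\phi\to\psi$,\\
&if $k\neq j$ and $k$ is in neither $\phi$ nor $\psi$
\end{tabular}
\end{itemize}}
\caption{The calculus of \cite{LMS,lean} for one sort and one unary operator}\label{fig:H}
\end{figure}

The calculus $\Hy$ is shown in Figure \ref{fig:H}. Its axioms are valid on all frames, and its rules preserve validity on each frame \cite{LMS,lean}. Nothing below changes if $(Q2)$ may also instantiate $x$ by a nominal. For a set $\Lambda$ of pure sentences, $\Hy+\Lambda$ has as further axioms all formulas obtained from members of $\Lambda$ by substituting nominals for nominals. We call $\Hy+\lambda$ \emph{complete} if its set of theorems is $\Log(\lambda)$.

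The next lemma is an observation of Blackburn and Seligman \cite[Proposition 4.4]{blsel}, adapted to the operators $@_j$.

\begin{lemma}[Locality]\label{lem:local}
Let $\F_1,\F_2$ be frames with valuations $V_1,V_2$ and assignments $g_1,g_2$. Let $U$ be a proper subset of both sets of worlds, with $R_1[u]=R_2[u]\subseteq U$ for all $u\in U$. Assume that:
\begin{itemize}
\item $V_1(j)=V_2(j)\in U$ for each nominal $j$ of $\phi$;
\item $V_1(p)\cap U=V_2(p)\cap U$ for each $p$;
\item for each $x$, either $g_1(x)=g_2(x)\in U$, or both values lie outside $U$.
\end{itemize}
Then $\F_1,V_1,g_1,u\models\phi$ iff $\F_2,V_2,g_2,u\models\phi$, for all $u\in U$.
\end{lemma}

\begin{proof}
By induction on $\phi$. The assumptions cover the atoms, and neither $\Diamond$ nor $@_j$ leads out of $U$. For $\forall x$, match a value in $U$ with itself, and a value outside $U$ with any world outside $U$ in the other frame.
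\end{proof}

\section{What pure extensions prove}\label{sec:sem}

\begin{definition}[$*$-validity]
For a frame $\F=(W,R)$, let $\F^+=(W\cup\{*\},R)$, where $*$ is a new isolated world. A formula $\phi$ is \emph{$*$-valid} on $\F$ if $\F^+,V,g,w\models\phi$ for every valuation $V$ on $\F$, every $w\in W$, and every assignment $g$ with values in $W\cup\{*\}$.
\end{definition}

Thus state variables may denote $*$ and nominals may not. The point of evaluation never leaves $W$. In particular, \emph{a basic formula is $*$-valid on $\F$ iff it is valid on $\F$}.

\begin{lemma}[$*$-soundness]\label{lem:sound}
The formulas that are $*$-valid on $\F$ include the axioms of $\Hy$. They are closed under the rules of $\Hy$ and under substitution of nominals for nominals.
\end{lemma}

\begin{proof}
The axioms are valid on the frame $\F^+$. Closure under $(MP)$, $(Gen)$ and substitution is immediate. For $(UG)$ and $(Gen@)$, note that successors and values of nominals lie in $W$.

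Suppose the conclusion of $(Name@)$ fails at $w\in W$. Then the premise fails once $V(j)$ is changed to $w$. Suppose the conclusion of $(Paste)$ fails. Then $\phi$ holds at a successor $v\in W$ of $V(j)$, and the premise fails once $V(k)$ is changed to $v$. In both cases the new valuation is still a valuation on $\F$.
\end{proof}

\begin{remark}[Failure of pure completeness]\label{rem:fail}
The pure formula $j$ defines the frames with one world. On such a frame $\forall x\,x$ is valid but not $*$-valid. So $\exists x\,\neg x$ is consistent in $\Hy+j$ and satisfiable on none of its frames, contrary to part 2 of the Completeness Theorem of \cite{LMS}. The lemma on generalization on nominals used there fails for this extension, since $j$ is a theorem and no state variable is. Its proof replaces a nominal by a variable $y$ throughout a derivation, which may produce the missing operator $@_y$.

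The proof of Lemma \ref{lem:sound} also works for many-sorted polyadic signatures, with $*$ added to one sort. For example, the Boolean axiom $\mathbf{true}\leftrightarrow\neg\mathbf{false}$ of \cite[Section 4]{LMS} does not by itself derive $\forall x(@_{\mathbf{true}}x\vee @_{\mathbf{false}}x)$.
\end{remark}

We now show that the extra value is the only obstacle. The proof is the usual Henkin construction \cite{mod,pureax}, except that quantifiers are witnessed by variables.

\begin{theorem}[Semantics of pure extensions]\label{th:exact}
Let $\Lambda$ be a set of pure sentences. A formula $\phi$ is a theorem of $\Hy+\Lambda$ iff both of the following hold:
\begin{itemize}
\item[1.] $\phi$ is valid on every frame on which $\Lambda$ is valid;
\item[2.] $\phi$ is $*$-valid on every frame on which $\Lambda$ is $*$-valid.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems satisfy 1 by soundness and 2 by Lemma \ref{lem:sound}. Suppose that $\phi$ is not a theorem. As in first-order logic, renaming bound variables gives a provably equivalent formula. In this proof $\psi[y/x]$ includes such a renaming where it is needed to avoid capture, so $(Q2)$ is available for all $y$.

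\emph{A maximal consistent set.} Take $i$ not in $\phi$. By $(Name@)$, the set $\{\neg @_i\phi\}$ is consistent. Go through an enumeration of all formulas, adding each one if the result is consistent. Add witnesses at the same time, as follows. Here $\chi$ is the conjunction of the finite set built so far.
\begin{itemize}
\item After $@_j\Diamond\psi$, add $@_j\Diamond k\wedge @_k\psi$ with $k$ fresh. If this were inconsistent, $(Paste)$ would give $\vdash @_j\Diamond\psi\to\neg\chi$.
\item After $\neg\forall x\,\psi$, add $\neg\psi[y/x]$ with $y$ fresh. If this were inconsistent, then $(Gen)$, $(Q1)$ and renaming would give $\vdash\chi\to\forall x\,\psi$.
\end{itemize}
Both outcomes contradict the consistency of $\chi$. Hence the union $\Gamma$ is maximal consistent.

Put $\Gamma_j=\{\psi\mid @_j\psi\in\Gamma\}$. By $(Gen@)$, $(K@)$ and $(SelfDual)$, this is a maximal consistent set, and $j\in\Gamma_j$ by $(Ref)$. By $(Agree)$,
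\begin{equation}\label{eq:at}
@_k\psi\in\Gamma_j\quad\text{iff}\quad\psi\in\Gamma_k .
\end{equation}
Together with $(Intro)$, this shows that $k\in\Gamma_j$ implies $\Gamma_j=\Gamma_k$. Moreover,
\begin{equation}\label{eq:all}
\forall x\,\psi\in\Gamma_j\quad\text{iff}\quad\psi[y/x]\in\Gamma_j\text{ for every state variable }y .
\end{equation}
From left to right use $(Q2)$. Conversely, if $\forall x\,\psi\notin\Gamma_j$, then $\neg\forall x\,@_j\psi\in\Gamma$ by $(Barcan@)$, and this formula has received a witness.

\emph{The model.} Let $W$ consist of the sets $\Gamma_j$. Put $\Gamma_jR\,\Gamma_k$ iff $\Diamond\chi\in\Gamma_j$ for all $\chi\in\Gamma_k$, and let $\F=(W,R)$. Put $V(j)=\Gamma_j$ and $V(p)=\{\Gamma_j\mid p\in\Gamma_j\}$. We claim that
\begin{equation}\label{eq:dia}
\Diamond\psi\in\Gamma_j\quad\text{iff}\quad\psi\text{ belongs to some successor of }\Gamma_j .
\end{equation}
From right to left this is the definition of $R$. If $\Diamond\psi\in\Gamma_j$, the construction gives $k$ with $\Diamond k\in\Gamma_j$ and $\psi\in\Gamma_k$. For any $\chi$ we have $\vdash k\to\chi\vee @_k\neg\chi$ by $(Intro)$. Modal reasoning and $(Back)$ give $\vdash\Diamond k\to\Diamond\chi\vee @_k\neg\chi$. By \eqref{eq:at} it follows that $\Gamma_jR\,\Gamma_k$.

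By $(Nom\,x)$, each state variable belongs to at most one member of $W$. Let $g(x)$ be this member, and let $g(x)=*$ if there is none. By $(Name)$ and \eqref{eq:all}, every member of $W$ is a value of $g$. Let $\mathcal G=\F^+$ if $g$ takes the value $*$, and $\mathcal G=\F$ otherwise. In either case $g$ is onto the worlds of $\mathcal G$. Induction on the length of $\psi$, using \eqref{eq:at}--\eqref{eq:dia} and this surjectivity, gives
\[
\mathcal G,V,g,\Gamma_j\models\psi\quad\text{iff}\quad\psi\in\Gamma_j .
\]

In particular $\phi$ fails at $\Gamma_i$. Every member of $W$ has a name, so any choice of values in $W$ for the nominals of $\lambda\in\Lambda$ is realized under $V$ by a substitution instance of $\lambda$. This instance belongs to every $\Gamma_j$. Since $\lambda$ is a pure sentence, it is therefore valid on $\F$ if $\mathcal G=\F$, and $*$-valid on $\F$ if $\mathcal G=\F^+$. Thus 1 or 2 fails.
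\end{proof}

Since $\F^+$ is itself a frame, the case $\Lambda=\emptyset$ shows that the unextended system $\Hy$ does prove every valid formula.

\section{A lower bound for axioms and rules}\label{sec:lower}

To make $\Hy+\lambda$ complete, one has to add principles that exclude the unwanted frames $\F^+$. We allow schemes, whose instances may be arbitrarily large and may contain arbitrarily many nominals.

\begin{definition}[Schemes]\label{def:scheme}
A \emph{pattern} is built like a formula, but may also have leaves $\Phi$ and $\Phi[\bar z/\bar x]$. Here $\Phi$ is a metavariable for formulas, $\bar x$ is a list of state variables, and $\bar z$ is a list of state variables and nominals. A \emph{rule scheme} has finitely many patterns as premises, one as conclusion, and finitely many side conditions of the following forms:
\begin{itemize}
\item two symbols are distinct;
\item a symbol does not occur, or does not occur free, in $\Phi$;
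\item $z$ is substitutable for $x$ in $\Phi$;
\item $\Phi$ is pure, or $\Phi$ is a sentence.
\end{itemize}
Symbols are propositional variables, nominals and state variables. An \emph{instance} replaces symbols by symbols of the same kind and metavariables by formulas, so that the side conditions hold. An \emph{axiom scheme} is a rule scheme without premises.

The \emph{width} of a scheme is the number of distinct nominals occurring in its patterns as subscripts of $@$. A scheme is \emph{basic} if no state variable occurs in it. The metavariables of a basic scheme still range over formulas of the whole language.
\end{definition}

Every axiom and rule in Figure \ref{fig:H} is a scheme in this sense, and all the rules except $(Gen)$ are basic.

\begin{definition}[Width of a frame logic]
An \emph{$m$-extension} of $\Hy$ is obtained by adding any set of axiom schemes of width at most $m$, and any set of basic rule schemes of arbitrary width. For a pure basic formula $\lambda$, let $\width(\lambda)$ be the least $m$ such that $\Log(\lambda)$ is the set of theorems of an $m$-extension, or $\infty$ if there is no such $m$. A \emph{finite repair} for $\lambda$ is a finite set of axiom schemes and basic rule schemes that axiomatizes $\Log(\lambda)$ over $\Hy+\lambda$.
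\end{definition}

As $\lambda$ is a basic scheme without premises, $\Hy+\lambda$ is a $0$-extension. If $\lambda$ has a finite repair, then $\width(\lambda)<\infty$.

We treat axioms first. Say that a source $u$ of $\F=(W,R)$ \emph{splits in $\K$} if $\K$ contains a frame $(W\cup\{*\},R')$ such that
\[
R'[u]\cup R'[*]=R[u],\qquad R'[v]=R[v]\ \text{ for all }v\in W\setminus\{u\}.
\]

\begin{lemma}[Splitting Lemma]\label{lem:split}
Suppose that $\F$ has at least $m+2$ sources that split in $\K$. If all instances of an axiom scheme of width at most $m$ belong to $\Log(\K)$, then all its instances are $*$-valid on $\F$.
\end{lemma}

\begin{proof}
Write an instance as $E(\bar\psi)$, where $E$ is the pattern after the replacement of symbols and $\bar\psi$ lists the formulas put for the metavariables. Fix a valuation $V$ on $\F$ and $w\in W$. The world $w$ and the values of the subscripts of $@$ in $E$ make up at most $m+1$ worlds. Choose a source $u$ that splits in $\K$ and is none of these, and let $\F'\in\K$ be the resulting frame. Note that $\F'$ and $\F^+$ have the same worlds.

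Take distinct nominals $k,l$ that occur neither in $E$, nor in $\bar\psi$, nor in the side conditions. Let $V'$ agree with $V$, except that $V'(k)=u$ and $V'(l)=*$. Define a translation $\psi\mapsto\psi^\sharp$ that fixes atoms, commutes with $\neg$, $\vee$, $@_j$ and $\forall x$, and satisfies
\[
(\Diamond\psi)^\sharp=\Diamond\psi^\sharp\vee(k\wedge @_l\Diamond\psi^\sharp).
\]
For every formula $\psi$ without $k,l$, every assignment $g$ into $W\cup\{*\}$ and every $v\in W$,
\begin{equation}\label{eq:sharp}
\F^+,V,g,v\models\psi\quad\text{iff}\quad\F',V',g,v\models\psi^\sharp .
\end{equation}
This follows by induction on $\psi$. In the case of $\Diamond$, the translated formula inspects $R'[v]$ if $v\neq u$, and $R'[u]\cup R'[*]$ if $v=u$. In both cases this set is $R[v]$.

We next translate only the formulas $\bar\psi$, leaving the pattern as it is. For every subpattern $E'$ of $E$, every $g$ and every $v\in W\setminus\{u\}$,
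\begin{equation}\label{eq:pattern}
\F^+,V,g,v\models E'(\bar\psi)\quad\text{iff}\quad\F',V',g,v\models E'(\bar\psi^\sharp).
\end{equation}
For leaves this is \eqref{eq:sharp}, because $\sharp$ commutes with substitution for state variables. For $\Diamond$, we have $R'[v]=R[v]\subseteq W\setminus\{u\}$, since $u$ is a source. For $@_j$, we have $V(j)\in W\setminus\{u\}$ by the choice of $u$. The Boolean and quantifier cases are immediate.

The translation $\sharp$ adds no symbols other than $k,l$, and it preserves free variables and substitutability. Hence $E(\bar\psi^\sharp)$ is another instance of the scheme, and so it is valid on $\F'$. By \eqref{eq:pattern}, $\F^+,V,g,w\models E(\bar\psi)$ for all $g$.
\end{proof}

For rules we use a different translation. A \emph{test} is a Boolean combination of pure basic formulas of the form $@_j\alpha$. Under a given valuation, a test is true at all worlds or at none. For a test $\delta$, let $\K_\delta$ be the class of frames in $\K$ on which some valuation makes $\delta$ true, and put
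\[
L_\delta=\{\phi\in\Log(\K)\mid\phi\text{ is $*$-valid on every frame in }\K_\delta\}.
\]

\begin{lemma}[Basic rules]\label{lem:rules}
If $\Log(\K)$ is closed under a basic rule scheme, then so is $L_\delta$.
\end{lemma}

\begin{proof}
For a set $Z$ of state variables define $\psi^Z$ as follows. It replaces an atom $x\in Z$ by $\bot$, fixes the other atoms, commutes with $\neg,\vee,\Diamond,@_j$, and satisfies
\[
(\forall x\,\psi)^Z=(\forall x\,\psi^{Z\setminus\{x\}})\wedge\psi^{Z\cup\{x\}} .
\]
Let $V,h,w$ be a valuation, an assignment and a world of any frame $\F$. Let $h_Z$ send $Z$ to $*$ and agree with $h$ elsewhere. Induction on $\psi$, for all $Z$ and $h$ at once, gives
\begin{equation}\label{eq:Z}
\F,V,h,w\models\psi^Z\quad\text{iff}\quad\F^+,V,h_Z,w\models\psi .
\end{equation}
In the quantifier case, the first conjunct handles the values in $W$ and the second handles $*$.

Consider an instance of the rule with premises $E_1(\bar\psi),\ldots,E_n(\bar\psi)\in L_\delta$ and conclusion $E_0(\bar\psi)$. The conclusion belongs to $\Log(\K)$. To show that it is $*$-valid on $\F\in\K_\delta$, fix a valuation $V$ on $\F$, a world $w\in W$ and an assignment $g$ into $W\cup\{*\}$. Rename the nominals of $\delta$ injectively so that they are fresh for the instance and its side conditions. This does not change $\K_\delta$, and we may now assume that $V$ makes $\delta$ true. Put $Z=\{x\mid g(x)=*\}$ and
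\[
\psi^\bullet=(\delta\wedge\psi^Z)\vee(\neg\delta\wedge\psi).
\]
This translation adds only fresh nominals, creates no new free variables and preserves substitutability. So $\bar\psi^\bullet$ gives another instance of the rule.

Since the patterns have no state variables, $E_r(\bar\psi^Z)=E_r(\bar\psi)^Z$. Therefore $E_r(\bar\psi^\bullet)$ is equivalent to $E_r(\bar\psi)^Z$ under valuations that make $\delta$ true, and to $E_r(\bar\psi)$ under all others. Let $r\geq1$, and take any valuation on a frame in $\K$. If $\delta$ is false, $E_r(\bar\psi^\bullet)$ holds because $E_r(\bar\psi)\in\Log(\K)$. If $\delta$ is true, the frame is in $\K_\delta$, and $E_r(\bar\psi^\bullet)$ holds by \eqref{eq:Z} and the $*$-validity of $E_r(\bar\psi)$.

Thus all the new premises are in $\Log(\K)$, and so is $E_0(\bar\psi^\bullet)$. It follows that $E_0(\bar\psi)^Z$ is true in $\F$ under $V$ at $w$, for every assignment $h$. Choosing $h$ with $h_Z=g$, we obtain $\F^+,V,g,w\models E_0(\bar\psi)$ from \eqref{eq:Z}.
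\end{proof}

\begin{proposition}[Lower bound criterion]\label{prop:crit}
Let $\lambda$ be a pure basic formula, $\K$ its class of frames and $\delta$ a test. Assume that:
\begin{itemize}
\item[1.] every frame in $\K_\delta$ has at least $m+2$ sources that split in $\K$;
\item[2.] some formula of $\Log(\lambda)$ is not $*$-valid on some frame in $\K_\delta$.
\end{itemize}
Then $\width(\lambda)>m$.
\end{proposition}

\begin{proof}
Suppose $\Log(\lambda)$ is the set of theorems of an $m$-extension. Then $\Log(\lambda)$ contains the axioms of this extension and is closed under its rules. By assumption 1 and Lemmas \ref{lem:sound}, \ref{lem:split} and \ref{lem:rules}, the same is true of $L_\delta$. Hence $\Log(\lambda)\subseteq L_\delta$, contrary to assumption 2.
\end{proof}

\paragraph{An explicit axiom.} Let $\lambda_0$ be the conjunction of
\begin{gather*}
\Diamond\top,\qquad @_i\Diamond j\to\Box\Diamond j,\\
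@_i\Diamond k\wedge @_j\Diamond k\to @_ij\vee @_i\Diamond i\vee @_j\Diamond j .
\end{gather*}
Let $C$ be the set of worlds that have a predecessor. The second conjunct says that $C\times C\subseteq R$, so the sources are exactly the irreflexive worlds. Thus a $\lambda_0$-frame consists of a nonempty cluster $C$ and a set of sources whose successor sets are nonempty, pairwise disjoint subsets of $C$. Every frame of this shape is a $\lambda_0$-frame. These frames are serial and Euclidean.

\begin{theorem}[No repair of bounded width]\label{th:example}
The logic $\Log(\lambda_0)$ is decidable, and $\width(\lambda_0)=\infty$. In particular, $\lambda_0$ has no finite repair.
\end{theorem}

\begin{proof}
Let $\K$ be the class of $\lambda_0$-frames. Fix $m$, put $n=m+2$, and write $\src(j)$ for $\neg @_j\Diamond j$. The test
\begin{equation}\label{eq:delta}
\delta_n=\bigwedge_{1\leq r<t\leq n}\neg @_{j_r}j_t\ \wedge\ \bigwedge_{r=1}^n\bigl(\src(j_r)\wedge @_{j_r}(\Diamond k_r\wedge\Diamond\neg k_r)\bigr)
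\end{equation}
can be made true on a $\lambda_0$-frame iff the frame has $n$ sources with at least two successors each. Such a source splits in $\K$: divide its successor set into two nonempty parts. This gives assumption 1 of Proposition \ref{prop:crit}.

For assumption 2, consider
\[
\bigwedge_{r=1}^n\src(j_r)\wedge\forall x\Bigl(\Diamond\Diamond x\to\bigvee_{r=1}^n@_{j_r}\Diamond x\Bigr)\ \to\ \forall x\Bigl(\Diamond\Diamond x\vee\bigvee_{r=1}^n@_{j_r}x\Bigr).
\]
At any world of a $\lambda_0$-frame, $\Diamond\Diamond x$ says that $x$ is in $C$. The antecedent says that the $j_r$ name sources whose successor sets cover $C$. In that case every source shares a successor with one of them, and so equals it. Hence the formula is in $\Log(\lambda_0)$.

Now let $\F$ be the $\lambda_0$-frame with $|C|=2n$ and with $n$ sources having two successors each. Then $\F\in\K_{\delta_n}$. Let the $j_r$ name its sources. In $\F^+$ the antecedent is true at every world of $\F$, while the value $*$ for $x$ refutes the consequent. Proposition \ref{prop:crit} gives $\width(\lambda_0)>m$.

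For decidability, let $f(v)$ be the source that sees $v$ if there is one, and $f(v)=v$ otherwise. Then $wRv$ iff $v\in C$ and either $w\in C$ or $f(v)=w$. By the standard translation into first-order logic \cite{mod}, the $\lambda_0$-frames are defined by a first-order sentence, and it suffices to consider countable ones. So membership in $\Log(\lambda_0)$ reduces to the monadic second-order theory of one unary function on an at most countable set. That theory is decidable \cite{rabin}.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Theorem \ref{th:example} fails if a rule may display even one occurrence of a state variable. Consider the rule
\[
\text{from }@_jx\to\Phi\text{ infer }\Phi,\quad\text{if $j$ does not occur in }\Phi,
\]
a version of the device used in \cite{hybtemp} to name the values of variables. It preserves validity on each frame, as one sees by changing $V(j)$ to $g(x)$. With this rule, the construction in Theorem \ref{th:exact} can also add $@_kx$, with $k$ fresh, for each variable $x$ in turn. Then $g$ never takes the value $*$. So every extension by pure sentences becomes complete for its frames.
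\end{remark}

\section{First-order sentences as pure axioms}\label{sec:code}

We now replace the cluster by a model of a first-order sentence, which lets us control the number of sources. Let $\theta$ be a first-order sentence with equality, in a finite vocabulary of predicates of positive arity that includes a unary predicate $D$. Put
\[
\Sp(\theta)=\{\,|D^{\A}|\ \mid\ \A\models\theta\text{ and }D^{\A}\text{ is finite}\,\}.
\]
The structure $\A$ itself may be infinite.

\begin{theorem}[Prescribing the width]\label{th:code}
From $\theta$ one can compute a pure basic formula $\lambda_\theta$ with the following properties.
\begin{itemize}
\item[1.] $\Hy+\lambda_\theta$ is complete iff $\Sp(\theta)=\emptyset$.
\item[2.] If $\Sp(\theta)$ has a largest element $M$, then $\Log(\lambda_\theta)$ is axiomatized over $\Hy$ by finitely many pure sentences, $\lambda_\theta$ has a finite repair, and
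\[
\lfloor M/2\rfloor-1\leq\width(\lambda_\theta)\leq M+1 .
\]
\item[3.] If $\Sp(\theta)$ is infinite, then $\width(\lambda_\theta)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a normal form.} Write $\theta$ as $Q_1x_1\cdots Q_qx_q\,\beta$ with $\beta$ quantifier-free, and let $T$ be the set of indices $t$ with $Q_t=\exists$. For $t\in T$ add a $t$-ary predicate $G_t$. Let $\theta'$ be the conjunction of
\begin{gather*}
\forall x_1\ldots x_{t-1}\,\exists x_t\,G_t(x_1,\ldots,x_t)\qquad(t\in T),\\
\forall x_1\ldots x_q\Bigl(\bigwedge_{t\in T}G_t(x_1,\ldots,x_t)\to\beta\Bigr).
\end{gather*}
Then $\theta'$ implies $\theta$. Every model of $\theta$ expands to a model of $\theta'$, by taking graphs of Skolem functions. So $\Sp(\theta')=\Sp(\theta)$.

\emph{Step 2: structures inside frames.} Call a frame \emph{centred} if it has exactly one reflexive world $c$, and $c$ sees every world that is not a source. Choose pairwise distinct integers $d(P,r)\geq2$, one for each argument place $r$ of each predicate $P$ of the enlarged vocabulary. A centred frame $\F$ determines a structure $\A(\F)$, possibly empty, whose elements are the dead ends in $R[c]$. The fact $P(a_1,\ldots,a_n)$ holds in it iff some $v\in R[c]\setminus\{c\}$ sees a dead end and has, for each $r$, a path of length $d(P,r)$ to $a_r$. This structure depends only on the subframe on $R[c]$.

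Every structure $\A$ arises in this way from a centred frame without sources. Start with the elements of $\A$ as dead ends. For each true fact $P(a_1,\ldots,a_n)$ add a world $v$, an edge from $v$ to $a_1$, and for each $r$ a path of length $d(P,r)$ from $v$ to $a_r$ through new inner worlds. Finally add $c$, which sees all worlds including itself. An inner world reaches a dead end at just one distance, so it witnesses no fact. At distances greater than $1$, the world $v$ reaches only the dead ends $a_r$, at the respective distances $d(P,r)$. So it witnesses its own fact and no other.

Fix a nominal $s$, intended to name $c$. For the rest of the proof put
\begin{gather*}
\dead=\Box\bot,\qquad\src(j)=\neg @_s\Diamond j,\qquad\el(j)=@_s\Diamond(j\wedge\dead),\\
\widehat P(\phi_1,\ldots,\phi_n)=@_s\Diamond\Bigl(\neg s\wedge\Diamond\dead\wedge\bigwedge_{r=1}^n\Diamond^{d(P,r)}(\dead\wedge\phi_r)\Bigr).
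\end{gather*}
Suppose $\F$ is centred and $V(s)=c$. Then $\src(j)$ says that $j$ names a source, and $\el(j)$ that it names an element of $\A(\F)$. The formula $\widehat P(j_1,\ldots,j_n)$ says that its arguments name elements in the relation $P$. An argument $\top$ quantifies that place existentially.

Obtain $\widehat\beta$ from $\beta$ by replacing $x_r=x_t$ with $@_{j_r}j_t$, and $P(x_{r_1},\ldots,x_{r_n})$ with $\widehat P(j_{r_1},\ldots,j_{r_n})$. Let $\widehat\theta$ be the conjunction of $@_s\Diamond\dead$ and
\begin{gather*}
\bigwedge_{r<t}\el(j_r)\to\widehat G_t(j_1,\ldots,j_{t-1},\top)\qquad(t\in T),\\
\bigwedge_{r\leq q}\el(j_r)\wedge\bigwedge_{t\in T}\widehat G_t(j_1,\ldots,j_t)\to\widehat\beta .
\end{gather*}
On a centred frame, $\widehat\theta$ is true under all valuations with $V(s)=c$ iff $\A(\F)$ is a nonempty model of $\theta'$.

\emph{Step 3: the axiom.} Let $\lambda_\theta$ be $@_s\Diamond s\to\alpha$, where $\alpha$ is the conjunction of $\widehat\theta$ and
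\begin{gather*}
@_i\Diamond i\to @_is,\qquad @_i\Diamond j\to @_s\Diamond j,\\
\src(i)\to @_i\Diamond\top\wedge\bigl(@_i\Diamond j\to\widehat D(j)\bigr),\\
\src(i)\wedge @_i(\Diamond j\wedge\Diamond k\wedge\Diamond l)\to @_jk\vee @_jl\vee @_kl,\\
\src(i)\wedge\src(j)\wedge @_i\Diamond k\wedge @_j\Diamond k\to @_ij .
\end{gather*}
The class $\K$ of $\lambda_\theta$-frames consists of:
\begin{itemize}
\item all irreflexive frames;
\item all centred frames $\F$ such that $\A(\F)\models\theta'$ and the successor sets of the sources are pairwise disjoint subsets of $D^{\A(\F)}$, each of size $1$ or $2$.
\end{itemize}
Call a frame of the second kind \emph{full} if $D^{\A(\F)}$ is finite and is covered by the successor sets of the sources. For a full frame, $|D^{\A(\F)}|$ belongs to $\Sp(\theta)$ and bounds the number of sources. Conversely, let $M\in\Sp(\theta)$. By Step 2 there is a full frame $\F_M$ in which $\lfloor M/2\rfloor$ sources have two successors and, if $M$ is odd, one further source has one successor.

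\emph{Step 4: frames that are not full.} We claim that if $\F\in\K$ is not full, then every $\phi\in\Log(\K)$ is $*$-valid on $\F$. Fix a valuation $V$ on $\F$, an assignment $g$ into $W\cup\{*\}$, and $w\in W$.

If $\F$ is irreflexive, then $\F^+\in\K$ and we are done. Suppose next that some $a\in D^{\A(\F)}$ is seen by no source. Adding to $\F^+$ an edge from $*$ to $a$ gives a frame in $\K$. Lemma \ref{lem:local}, with $U=W$, transfers the truth of $\phi$ from this frame to $\F^+$.

In the remaining case $D^{\A(\F)}$ is infinite and covered, so there are infinitely many sources. Choose a source $u\neq w$ that is not the value of a nominal of $\phi$. Obtain $g'$ from $g$ by replacing the value $*$ with $u$. We have $\F,V,g',w\models\phi$. Lemma \ref{lem:local}, with $U=W\setminus\{u\}$, gives $\F^+,V,g,w\models\phi$.

\emph{Step 5: full frames.} For $n\geq0$ let $\mu_n$ be the pure sentence
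\begin{multline*}
@_s\Diamond s\wedge\bigwedge_{r=1}^n\src(j_r)\wedge\forall x\Bigl(\widehat D(x)\to\bigvee_{r=1}^n@_{j_r}\Diamond x\Bigr)\\
\to\ \forall x\Bigl(@_s\Diamond x\vee\bigvee_{r=1}^n@_{j_r}x\Bigr).
\end{multline*}
If the antecedent holds on a frame in $\K$, then the frame is centred and the sources named by the $j_r$ cover $D^{\A(\F)}$. There can then be no other source, so the consequent holds. Thus $\mu_n\in\Log(\K)$. On a full frame with exactly $n$ sources, $\mu_n$ is not $*$-valid: let $s$ name $c$, let the $j_r$ name the sources, and take $*$ for $x$ in the consequent.

\emph{Step 6: conclusion.} Since $\lambda_\theta$ is basic, it is $*$-valid exactly on the frames in $\K$. If $\Sp(\theta)=\emptyset$, there are no full frames, so $\Hy+\lambda_\theta$ is complete by Step 4 and Theorem \ref{th:exact}. Otherwise there is a full frame, and some $\mu_n$ is not derivable, by Step 5 and Lemma \ref{lem:sound}. This proves 1.

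Let $M\in\Sp(\theta)$ and $m+2\leq\lfloor M/2\rfloor$. Take the test $\delta=@_s\Diamond s\wedge\delta_{m+2}$, where $\delta_{m+2}$ is \eqref{eq:delta} with the present meaning of $\src$. Every frame in $\K_\delta$ is centred and has $m+2$ sources with two successors. Each of them splits in $\K$, because splitting it into two sources with one successor leaves $\A(\F)$ unchanged. The full frame $\F_M$ belongs to $\K_\delta$. By Step 5 and Proposition \ref{prop:crit}, $\width(\lambda_\theta)>m$. Hence $\width(\lambda_\theta)\geq\lfloor M/2\rfloor-1$ for every $M\in\Sp(\theta)$. This proves 3 and the lower bound in 2.

Finally let $M=\max\Sp(\theta)$ and $\Lambda=\{\lambda_\theta,\mu_0,\ldots,\mu_M\}$. The frames on which $\Lambda$ is valid are those of $\K$. By Step 5, a frame on which $\Lambda$ is $*$-valid is in $\K$ and is not full. By Step 4 and Theorem \ref{th:exact}, the theorems of $\Hy+\Lambda$ are exactly $\Log(\lambda_\theta)$. Read as a scheme, $\mu_n$ has width $n+1$, and all its instances are in $\Log(\lambda_\theta)$. This completes the proof of 2.
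\end{proof}

To locate the decision problems, let $X_0,X_1,\ldots$ be a standard enumeration of the recursively enumerable subsets of $\mathbb N$. We use two groups of classical facts.
\begin{itemize}
\item Under many-one reductions, $\{e\mid X_e=\mathbb N\}$ is $\Pi^0_2$-complete and $\{e\mid X_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete \cite[Chapter IV]{soare}.
\item Robinson's finitely axiomatized arithmetic $\mathsf Q$ proves every true $\Sigma_1$ sentence. For each numeral $\bar n$, it also proves $\forall x(x\leq\bar n\vee\bar n\leq x)$ and $\forall x(x\leq\bar n\leftrightarrow x=\bar0\vee\cdots\vee x=\bar n)$ \cite[Chapter I]{HP}.
\end{itemize}

\begin{theorem}[Recognizing completeness and finite repairs]\label{th:arith}
Let $\lambda$ range over the pure basic formulas with one sort and one unary modality.
\begin{itemize}
\item[1.] The set of $\lambda$ for which $\Hy+\lambda$ is complete is $\Pi^0_2$-complete.
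\item[2.] The set of $\lambda$ that have a finite repair is $\Sigma^0_3$-complete. So is the set of $\lambda$ for which $\Log(\lambda)$ is axiomatized over $\Hy$ by finitely many pure sentences.
\item[3.] No total computable function $f$ satisfies $\width(\lambda)\leq f(\lambda)$ for all $\lambda$ that have a finite repair.
\end{itemize}
\end{theorem}

\begin{proof}
The standard translation reduces membership in $\Log(\lambda)$ to first-order consequence. So $\Log(\lambda)$ is recursively enumerable, uniformly in $\lambda$. The same holds for the theorems of a finitely presented extension of $\Hy$. Equality of two recursively enumerable sets is a $\Pi^0_2$ condition. This gives the upper bound in 1 and, after an existential quantifier over extensions, the upper bounds in 2.

Let $\sigma(u,v)$ be a $\Sigma_1$ formula that defines the relation $v\in X_u$ in $\mathbb N$, and let $a$ be a new constant. Let $\theta_e$ be the conjunction of the axioms of $\mathsf Q$ with
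\[
\forall x\,(D(x)\leftrightarrow x\leq a)\qquad\text{and}\qquad\neg\sigma(\bar e,a),
\]
put in relational form by replacing functions and constants with their graphs. We claim that
\[
\Sp(\theta_e)=\{n+1\mid n\notin X_e\}.
\]
If $n\notin X_e$, take the standard model with $a=n$. Conversely, take a model of $\theta_e$ in which $D$ is finite. If $a$ were not the value of a numeral, all numerals would lie below $a$, and $D$ would be infinite. So $a=\bar n$ for some $n$, and $|D|=n+1$. Since $\sigma(\bar e,\bar n)$ fails in a model of $\mathsf Q$, it is false in $\mathbb N$. Thus $n\notin X_e$.

By Theorem \ref{th:code}, $\Hy+\lambda_{\theta_e}$ is complete iff $X_e=\mathbb N$. If $X_e$ is cofinite, then $\lambda_{\theta_e}$ has both properties in 2. Otherwise $\width(\lambda_{\theta_e})=\infty$ and it has neither, since a pure sentence can be read as a scheme whose state variables are required to be distinct. This proves 1 and 2.

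Suppose $f$ is as in 3. If $X_e$ is cofinite and $n\notin X_e$, then $\lfloor(n+1)/2\rfloor-1\leq f(\lambda_{\theta_e})$. Hence $X_e$ is cofinite iff it contains every $n>2f(\lambda_{\theta_e})+2$. This is a $\Pi^0_2$ condition on $e$, contrary to the $\Sigma^0_3$-completeness of cofiniteness.
\end{proof}

\section{Conclusions and related work}\label{sec:final}

Our results limit two ways of rescuing the frame-completeness theorem of \cite{LMS} for $\HH(@,\forall)$. One is to enlarge the calculus. By Theorem \ref{th:example}, axiom schemes of bounded width and basic rules do not suffice, even for one decidable logic. The other is to restrict the admitted pure axioms. By Theorem \ref{th:arith}, every recursively enumerable sufficient condition misses some axiom whose extension is complete. A rule that mentions a state variable does restore completeness, as in Remark \ref{rem:sharp}. The soundness theorem of \cite{LMS,lean} and the results of \cite{LMS} on the binder-free system are not affected.

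The idea of representing all unreachable worlds by one dummy point is due to Blackburn and Seligman \cite{blsel}. The world $c$ in Section \ref{sec:code} is a version of their spy point. The closest recent work is that of Chen and Ro\c su \cite{CR}, which builds on the same locality property. They show that the one-sorted language with $\forall$ and without $@$ is globally complete when it has no nominals. With nominals, they rule out every well-founded calculus whose leaves are hypotheses or valid formulas and whose rules respect their localization. The first example in Remark \ref{rem:fail} rests on the phenomenon they identify, namely that a nominal lets a theory constrain the size of the model. Their obstruction concerns one calculus serving all theories. In Theorem \ref{th:example} the theory is fixed in advance, and the added axioms and rules need only be correct for that theory.

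Blackburn and ten Cate \cite{pureax} proved that a finite calculus for $\HH(@)$ needs rules with side conditions if it is to be complete for all pure extensions. In $\HH(@)$, rules of the Name and Paste kind are enough. Theorem \ref{th:example} shows that, once $\forall$ is added without $@_x$, no collection of basic rules is enough. Choosing a world that a bounded amount of syntax overlooks is a familiar step in proofs that a modal logic needs infinitely many propositional variables; see for example \cite{HKKM}. In our setting an instance of a scheme can name every world of a finite frame, and the translation in the Splitting Lemma is what overcomes this. For ordinary modal axioms, which contain propositional variables, completeness was shown undecidable by Thomason \cite{thomason}. Theorem \ref{th:arith} concerns pure axioms, for which completeness is automatic in the standard hybrid calculi.

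We have stated Theorem \ref{th:exact} only for the signature needed for the lower bounds. We also leave open the exact width in Theorem \ref{th:code}(2), which our bounds determine up to a factor of about two.

\end{document}
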